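\documentclass[11pt]{article}
\usepackage{amsmath, amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}

\begin{document}
\title{Total Positivity of Normal Variance-Mean Mixtures\\ and Randomly Stopped Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu showed that a normal variance-mean mixture inherits unimodality, log-concavity, and one-sided monotonicity and log-convexity from its mixing density. We extend all four statements to arbitrary order, and show that those on log-concavity and log-convexity are not special to Brownian motion. In particular, every one-dimensional diffusion or birth-death process, observed at an independent time whose density is a P\'olya frequency function of order $r$, has a transition kernel that is totally positive of order $r$. The condition on the time cannot be weakened. The proof rests on an identity for the minors of a function of a Jacobi matrix. As an application we find the exact P\'olya frequency order of generalized hyperbolic densities with integer index.
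\end{abstract}

\section{Introduction}
Let $X$ have a density $g$ on $(0,\infty)$, and let $Z$ be standard normal and independent of $X$. Given $\mu,\beta\in\mathbf{R}$ and $\sigma>0$, the law of
\begin{equation}
\label{mix}
Y=\mu+\beta X+\sigma\sqrt{X}Z
\end{equation}
is called a normal variance-mean mixture (Barndorff-Nielsen, Kent and S{\o}rensen 1982). Thus $Y$ is the position at time $X$ of a Brownian motion with drift. We write $f$ for its density. The best known case has $\sigma=1$ and
\begin{equation}
\label{gig}
g(x)\propto x^{\lambda-1}\exp\left[-\frac{\delta^2}{2x}-\frac{(\alpha^2-\beta^2)x}{2}\right],
\end{equation}
which gives the generalized hyperbolic (GH) density of Barndorff-Nielsen (1977).

Yu (2017, Theorem 1) proved four results on the shape of $f$. If $g$ is unimodal, then so is $f$; if $g$ decreases, then the mode of $f$ is $\mu$; if $g$ is log-concave, then so is $f$; and if $g$ is log-convex, then $f$ is log-convex on either side of $\mu$. Gaunt and Ouimet (2026) classify log-concavity and log-convexity in related parametric families, but we know of no later strengthening of the general theorem. Each of its four properties is the first nontrivial member of a hierarchy. We ask whether the higher members are inherited too, and whether Brownian motion is needed.

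A kernel is totally positive of order $r$ (${\rm TP}_r$) if all its minors of order at most $r$, with both arguments in increasing order, are nonnegative. A function $h$ on $\mathbf{R}$ is a P\'olya frequency function of order $r$ (${\rm PF}_r$) if $h(y-x)$ is ${\rm TP}_r$. The density $g$ is always extended by zero to the negative axis. We call $h$ \emph{log-convex of order $r$} if $h(s+t)$ is ${\rm TP}_r$ in $s,t>0$. For densities and $r=2$ these two notions are log-concavity and log-convexity. We call $g$ \emph{$n$-monotone} if it is a positive mixture of the functions $(t-x)^{n-1}1_{\{0<x<t\}}$, $t>0$; for $n=1$ this means decreasing. Finally, $S(h)$ is the number of sign changes of $h$, zeros being ignored. The number of modes $\nu(h)$ is the supremum of those $m$ for which there are points $x_1<z_1<x_2<\cdots<z_{m-1}<x_m$ with $h(z_i)<\min\{h(x_i),h(x_{i+1})\}$ for all $i$. Unimodal means $\nu(h)=1$.

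\begin{theorem}
\label{thm1}
Let $g$ and $f$ be the densities of $X$ and $Y$ in (\ref{mix}), and let $n\geq1$ and $r\geq2$ be integers.
\begin{itemize}
\item[i]
We have $\nu(f)\leq\nu(g)$. If $g\in C^n(\mathbf{R})$ and $S(g^{(n)})<\infty$, then
$$n\leq S(f^{(n)})\leq 2S(g^{(n)})-n.$$
\item[ii]
If $g$ is $n$-monotone, then $(-{\rm d}/{\rm d}y)^jf(\mu\pm y)\geq0$ for $y>0$ and $j\leq n$.
\item[iii]
If $g$ is ${\rm PF}_r$, then so is $f$. Conversely, if $f$ is ${\rm PF}_r$ for a fixed $\sigma$ and arbitrarily large $\beta$, then $g$ has a ${\rm PF}_r$ version.
\item[iv]
If $g$ is log-convex of order $r$, then so are $y\mapsto f(\mu+y)$ and $y\mapsto f(\mu-y)$.
\end{itemize}
\end{theorem}

Yu's four results correspond to $\nu(g)=1$, $n=1$ and $r=2$. By part (i), the property $S(g^{(n)})=n$ is inherited for each $n$ separately. Densities that have it for every $n$ are called bell-shaped, and were characterized by Kwa\'snicki and Simon (2022). Parts (i) and (ii) follow by combining Yu's variation-diminishing argument with the heat equation. Parts (iii) and (iv) are proved by a different method.

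Yu (2017, Corollary 1) deduced that a GH density is log-concave iff $\lambda\geq1$. Part (iii) leads to a criterion of higher order. We leave aside the case $\delta=0$, in which $Y-\mu$ is a difference of independent gamma variables.

\begin{corollary}
\label{coro1}
Let $f$ be a GH density with $\delta>0$, and let $r\geq2$.
\begin{itemize}
\item[i]
If $\lambda$ is an integer, then $f$ is ${\rm PF}_r$ iff $\lambda\geq r-1$.
\item[ii]
For general $\lambda$, the condition $\lambda\geq r-1$ is necessary and $\lambda\geq 2r-3$ is sufficient.
\end{itemize}
\end{corollary}

For example, the hyperbolic density ($\lambda=1$) is ${\rm PF}_2$ but not ${\rm PF}_3$. We have not settled the case of non-integer $\lambda$ between $r-1$ and $2r-3$.

Our main result replaces Brownian motion by an arbitrary regular diffusion $\xi$ on an interval, without killing (It\^o and McKean 1965). Each endpoint may be inaccessible, absorbing, reflecting or sticky, and no smoothness is required of the scale function or the speed measure. For sets, $E<E'$ means that every point of $E$ lies to the left of every point of $E'$.

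\begin{theorem}
\label{thm2}
Let $X$ be independent of $\xi$ with density $g$, and put $P(x,E)=\Pr(\xi_X\in E\mid\xi_0=x)$. For $k\leq r$, states $x_1<\cdots<x_k$ and Borel sets $E_1<\cdots<E_k$, let $\Delta=\det[P(x_i,E_j)]$.
\begin{itemize}
\item[i]
If $g$ is ${\rm PF}_r$, then $\Delta\geq0$.
\item[ii]
If $g$ is log-convex of order $r$, then $(-1)^{k(k-1)/2}\Delta\geq0$ whenever $x_k<E_1$ or $E_k<x_1$.
\item[iii]
If $g$ is log-concave, then $x\mapsto\int v(y)P(x,{\rm d}y)$ is unimodal for every bounded continuous unimodal function $v$.
\end{itemize}
\end{theorem}

Together with the converse in Theorem~\ref{thm1}(iii), this gives a characterization: for $r\geq2$, a time density makes every diffusion kernel ${\rm TP}_r$ iff it has a ${\rm PF}_r$ version.

The closest earlier results concern infinite order. Karlin and McGregor (1959) proved total positivity at deterministic times. At exponential times it is the classical total positivity of Green's functions (Gantmacher and Krein 2002). By Schoenberg (1951), a positive variable with a ${\rm PF}_\infty$ density is a constant plus a sum of independent exponential variables, so part (i) for $r=\infty$ follows from these two cases. This factorization fails at finite order, already for the uniform density. We have not found Theorem~\ref{thm2} for general diffusions in the literature, even for $r=2$. For the role of finite-order P\'olya frequency functions in random matrix theory, see F\"orster, Kieburg and K\"osters (2017).

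Theorem~\ref{thm2} is obtained as a limit of its discrete analogue, which is stated in Section~2. All proofs are in Section~3.

\section{Discrete Analogues}
By a birth-death process we mean the minimal continuous-time Markov chain on an interval of integers with jumps $\pm1$. The birth, death and killing rates are arbitrary nonnegative functions of the state.

\begin{theorem}
\label{thm3}
Let $\xi$ be a birth-death process, let $X$ be independent of $\xi$ with density $g$, and put $P(x,y)=\Pr(\xi_X=y\mid\xi_0=x)$.
\begin{itemize}
\item[i]
If $g$ is ${\rm PF}_r$, then $P$ is ${\rm TP}_r$.
\item[ii]
If $g$ is log-convex of order $r$, then $(-1)^{k(k-1)/2}\det[P(x_i,y_j)]\geq0$ for all $k\leq r$, $x_1<\cdots<x_k$ and $y_1<\cdots<y_k$ such that $x_k\leq y_1$ or $y_k\leq x_1$.
\item[iii]
If $g$ is log-concave, the state space is finite and there is no killing, then $Pv$ is unimodal for every unimodal vector $v$.
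\end{itemize}
\end{theorem}

The Poisson process with $r=2$ gives the log-concavity and log-convexity results for Poisson mixtures collected in Yu (2017, Theorem 3). For that process, part (i) at general order amounts to the moment inequalities of Karlin, Proschan and Barlow (1961).

On a finite state space, $P$ is a function of a tridiagonal matrix, and we study it through the following identity. For a finite set $T\subset\mathbf{R}$, a function $\phi$ on $T$ and $1\leq k\leq|T|$, define
\begin{equation}
\label{Dk}
D_k(\phi;T)=\sum_{U\subset T,\ |U|=k}\ \prod_{u\in U}\frac{\phi(u)}{\prod_{v\in T\setminus U}(u-v)}.
\end{equation}
For $k=1$ this is the divided difference of $\phi$ on $T$, which we denote by $\phi[T]$.

Let $J$ be an $N\times N$ Jacobi matrix, that is, a real symmetric tridiagonal matrix with $b_i=J_{i,i+1}>0$. Its spectrum $\Lambda$ is simple. Let $Q$ be an orthogonal matrix of eigenvectors, with columns indexed by $\Lambda$. We write $M[A,B]$ for the submatrix of $M$ with rows $A$ and columns $B$.

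\begin{proposition}
\label{prop1}
Let $k\geq1$, $d\geq0$ and $I=\{a,\ldots,a+k+d-1\}\subset\{1,\ldots,N\}$. Let $A$ consist of the first $k$ elements of $I$, and $B$ of the last $k$. Then, for every function $\phi$ on $\Lambda$,
\begin{equation}
\label{key}
\det\phi(J)[A,B]=c\sum_{T\subset\Lambda,\ |T|=k+d}\left(\det Q[I,T]\right)^2D_k(\phi;T),
\end{equation}
where $c=\prod_{i=a}^{a+d-1}(b_ib_{i+1}\cdots b_{i+k-1})>0$.
\end{proposition}

The weights $(\det Q[I,T])^2$ sum to one. Hence the minor is, up to the factor $c$, an average of quantities that depend on $J$ only through its eigenvalues. The case $k=1$, $d=N-1$ is the familiar formula for the corner entry of $\phi(J)$. Divided differences were used by Micchelli and Willoughby (1979) to study the signs of the entries of matrix functions. Xie (2026) uses them, along with Jacobi's identity for complementary minors, to study spectral functions that preserve total nonnegativity.

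\section{Derivation of Main Results}
We use the following standard facts from Karlin (1968, Chapters 1, 2 and 5).
\begin{itemize}
\item[(a)]
\emph{Composition.} A composition of ${\rm TP}_r$ kernels is ${\rm TP}_r$, by the Cauchy--Binet formula and its integral form.
\item[(b)]
\emph{Variation diminishing.} Integration against a kernel that is totally positive of all orders does not increase the number of sign changes.
\item[(c)]
\emph{Fekete's criterion.} If all minors of order at most $r$ formed from consecutive rows and consecutive columns of a matrix are strictly positive, then the matrix is ${\rm TP}_r$.
\item[(d)]
\emph{Local criterion.} A smooth kernel $F$ on $\mathbf{R}^2$ is ${\rm TP}_r$ if $\det[\partial_x^i\partial_y^jF]_{0\leq i,j<k}>0$ everywhere for each $k\leq r$.
\end{itemize}
Throughout, $\epsilon_k=(-1)^{k(k-1)/2}$.

\begin{proof}[Proof of Proposition~\ref{prop1}]
We first take $\phi=1/q$, where $q(z)=\prod_{j=1}^k(z_j-z)$ and no $z_j$ lies in $\Lambda$. The matrix $M=q(J)$ satisfies
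$$M_{ij}=0\quad\mbox{for } |i-j|>k,\qquad M_{i,i+k}=(-1)^kb_i\cdots b_{i+k-1}.$$
Let $E=\{1,\ldots,a-1\}$ and $F=\{a+k+d,\ldots,N\}$; empty determinants equal one. By Jacobi's identity,
$$\det M^{-1}[A,B]=(-1)^{kd}\det M[B^c,A^c]/\det M,$$
where
$$B^c=E\cup\{a,\ldots,a+d-1\}\cup F,\qquad A^c=E\cup\{a+k,\ldots,a+k+d-1\}\cup F.$$
With respect to these partitions, $M[B^c,A^c]$ is block lower triangular. Its middle block is itself lower triangular, with determinant $(-1)^{kd}c$. Also, $M[I^c,I^c]$ is block diagonal, since indices in $E$ and in $F$ differ by more than $k$. A second use of Jacobi's identity gives
$$\det M^{-1}[A,B]=c\,\frac{\det M[E,E]\det M[F,F]}{\det M}=c\det M^{-1}[I,I].$$
By the Cauchy--Binet formula,
$$\det M^{-1}[I,I]=\sum_{|T|=k+d}(\det Q[I,T])^2\prod_{v\in T}\frac1{q(v)}.$$
So (\ref{key}) holds for $\phi=1/q$ provided that $D_k(1/q;T)=\prod_{v\in T}q(v)^{-1}$, that is,
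\begin{equation}
\label{lag}
\sum_{U\subset T,\ |U|=k}\ \prod_{v\in T\setminus U}\frac{(-1)^kq(v)}{\prod_{u\in U}(v-u)}=1.
\end{equation}
This is a classical interpolation identity. To check it, evaluate on $T$ the monic polynomials $z^i$ $(0\leq i<k)$ and $(-1)^kz^iq(z)$ $(0\leq i<d)$. Their degrees are $0,\ldots,k+d-1$, so the resulting determinant is the Vandermonde determinant of $T$. Laplace expansion along the first $k$ rows, followed by division by that Vandermonde determinant, gives (\ref{lag}).

Now let $\phi$ be arbitrary. By the Cauchy--Binet formula and (\ref{Dk}), the difference of the two sides of (\ref{key}) has the form $\sum_Uc_U\prod_{u\in U}\phi(u)$. Here $U$ ranges over the $k$-subsets of $\Lambda$, and $c_U$ does not depend on $\phi$. Putting $\phi=1/q$ and clearing denominators, we get
$$\sum_Uc_U\prod_{v\in\Lambda\setminus U}\prod_{j=1}^k(z_j-v)=0.$$
By continuity this holds for all $z_1,\ldots,z_k$. If $\{z_1,\ldots,z_k\}$ is a $k$-subset $U'$ of $\Lambda$, only the product with $U=U'$ is nonzero. Hence every $c_{U'}$ vanishes.
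\end{proof}

It remains to find the sign of $D_k$ when $\phi$ is a Laplace transform. Fekete's criterion needs strict inequalities, so we perturb $\phi$ slightly.

\begin{lemma}
\label{lem1}
Let $\phi(z)=\int_0^\infty e^{zt}g(t)\,{\rm d}t$ for $z\leq0$, let $T\subset(-\infty,0]$ be finite, and let $1\leq k\leq\min\{r,|T|\}$.
\begin{itemize}
\item[i]
If $g$ is ${\rm PF}_r$, then $D_k(e^{sz}\phi;T)>0$ for all sufficiently small $s>0$.
\item[ii]
If $g$ is log-convex of order $r$ and $|T|\geq2k-1$, then $\epsilon_kD_k(\phi+s\phi_0;T)>0$ for all $s>0$, where $\phi_0(z)=\sum_{l=1}^r(l-z)^{-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
For any function $\psi$ on $T$, the Cauchy--Binet formula gives
\begin{equation}
\label{hank}
\det\left[(z^{i+j}\psi)[T]\right]_{0\leq i,j<k}
=\sum_{|U|=k}V(U)^2\prod_{u\in U}\frac{\psi(u)}{\prod_{v\in T\setminus\{u\}}(u-v)}
=\epsilon_kD_k(\psi;T),
\end{equation}
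where $V(U)$ is the Vandermonde determinant of $U$.

Let $\omega$ be the convolution of the functions $e^{ut}1_{\{t\geq0\}}$, $u\in T$. Each factor is ${\rm PF}_\infty$, hence so is $\omega$. Partial fractions of its Laplace transform show that $\omega(t)=(e^{tz})[T]$ for $t\geq0$; in particular $\omega$ is bounded. Define
$$H(s)=\int_0^\infty\omega(s+t)g(t)\,{\rm d}t,\quad s\in\mathbf{R}.$$
Then $H(s)=(e^{sz}\phi)[T]$ for $s\geq0$.

Suppose $g$ is ${\rm PF}_r$. By (a), the kernel
$$H(y-x)=\int_{\mathbf{R}}\omega(w-x)g(w-y)\,{\rm d}w$$
is ${\rm TP}_r$. Divide $\det[H(y_j-x_i)]$ by the Vandermonde determinants of the $x_i$ and of the $y_j$, and let all $x_i\to0$ and all $y_j\to s>0$. This gives $\det[(-1)^iH^{(i+j)}(s)]_{0\leq i,j<k}\geq0$, which by (\ref{hank}) says that $D_k(e^{sz}\phi;T)\geq0$. By (\ref{Dk}), $D_k(e^{sz}\phi;T)$ is an exponential sum in $s$. Its largest exponent comes only from the set $U$ of the $k$ largest points of $T$, whose coefficient is positive. The sum is therefore not identically zero, and its zeros are isolated. This proves part (i).

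For part (ii), note that $\omega^{(j)}(0+)=(z^j)[T]=0$ for $j\leq|T|-2$. Thus $\omega$ has bounded weak derivatives on $\mathbf{R}$ up to order $|T|-1\geq2k-2$. Consequently $H\in C^{2k-2}(\mathbf{R})$, and $H^{(j)}(0)=(z^j\phi)[T]$ for $j\leq2k-2$. For $w,\eta>0$, the symmetric matrix $[g(w+(i+j)\eta)]_{0\leq i,j<k}$ has nonnegative principal minors, so it is positive semidefinite. Since
$$H(-s)=\int_0^\infty\omega(w)g(w+s)\,{\rm d}w,\quad s\geq0,$$
the matrix $[H(-(i+j)\eta)]$ is positive semidefinite as well. Taking successive difference quotients in both rows and columns is a congruence. Letting $\eta\to0$, we see that $[H^{(i+j)}(0)]=[(z^{i+j}\phi)[T]]$ is positive semidefinite.

Divided differences on $T$ annihilate polynomials of degree at most $|T|-2$. Hence, for $0\leq i,j<k$,
$$(z^{i+j}\phi_0)[T]=\sum_{l=1}^r\frac{l^{i+j}}{\prod_{u\in T}(l-u)}.$$
This matrix is positive definite because $k\leq r$. Part (ii) now follows from (\ref{hank}) with $\psi=\phi+s\phi_0$.
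\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
The inequalities in parts (i) and (ii) are preserved under pointwise limits of $P$. Killing the process when it leaves a large finite interval, we may assume that the state space is $\{1,\ldots,N\}$. Perturbing the rates, we may also assume that all jump rates between neighboring states are positive. These reductions use monotone and dominated convergence respectively. The generator $L$ is then conjugate, by a positive diagonal matrix, to a Jacobi matrix $J$ with spectrum in $(-\infty,0]$. We have $P=\int_0^\infty e^{tL}g(t)\,{\rm d}t=\phi(L)$, so corresponding minors of $P$ and $\phi(J)$ have the same sign.

Suppose $g$ is ${\rm PF}_r$. By Proposition~\ref{prop1}, Lemma~\ref{lem1}(i) and symmetry, for all small $s>0$ every minor of $e^{sJ}\phi(J)$ of order at most $r$ with consecutive rows and columns is positive. By (c), this matrix is ${\rm TP}_r$. Letting $s\to0$ proves part (i).

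For part (ii), fix a state $m$. Take the submatrix of $(\phi+s\phi_0)(J)$ with rows $m,m-1,\ldots,1$, in this order, and columns $m,\ldots,N$. A minor of order $k$ with consecutive rows and columns equals $\epsilon_k$ times a minor as in (\ref{key}) with $d\geq k-1$. By Lemma~\ref{lem1}(ii), it is positive when $k\leq r$. Applying (c) and letting $s\to0$ gives the claim for $x_k\leq m\leq y_1$. The other case follows from the symmetry of $\phi(J)$.

For part (iii), let $p_i$ and $q_i$ be the birth and death rates, with $q_1=p_N=0$, and put $(\nabla v)_i=v_{i+1}-v_i$ for $1\leq i<N$. Then $\nabla L=L^*\nabla$, where
$$(L^*w)_i=p_{i+1}w_{i+1}-(p_i+q_{i+1})w_i+q_iw_{i-1}.$$
The columns of $L^*$ have nonpositive sums, so its transpose generates a birth-death process with killing. By part (i), $P^*=\phi(L^*)$ is ${\rm TP}_2$. Moreover $\nabla Pv=P^*\nabla v$. If $v$ is unimodal, then $\nabla v=w^+-w^-$, where $w^\pm\geq0$ and the support of $w^+$ lies to the left of that of $w^-$. The ${\rm TP}_2$ property gives
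$$(P^*w^+)_i(P^*w^-)_j\geq(P^*w^-)_i(P^*w^+)_j,\quad i<j.$$
This rules out $(\nabla Pv)_i<0<(\nabla Pv)_j$, so $Pv$ is unimodal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
We approximate the speed measure, following Stone (1963). An increasing homeomorphism of the state space does not affect the assertions, so we may put $\xi$ in natural scale. Let $G$ be the open interval obtained from the interior of the state space by extending it to infinity beyond each reflecting or sticky endpoint. The speed measure $m$ is a nonzero Radon measure on $G$, carried by the state space. Let $W$ be a Brownian motion started at $x$, with local time $\ell$ and exit time $\zeta$ from $G$. The time-change representation of a regular diffusion (It\^o and McKean 1965, Chapter 5) allows us to take $\xi_t=W_{\gamma(t)}$, where
$$\gamma(t)=\zeta\wedge\inf\{u<\zeta:\ A(u)>t\},\qquad A(u)=\int_G\ell(u,y)\,m({\rm d}y).$$

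Choose measures $m_n\to m$ vaguely on $G$, each with finite support in the state space and with an atom at every $x_i$ that lies in $G$. Define $A_n$, $\gamma_n$ and $\xi^n$ from $m_n$ in the same way. Started from any $x_i$, the process $\xi^n$ is a finite birth-death process without killing. Its states are the atoms of $m_n$ and the finite endpoints of $G$, the latter being absorbing.

For $u<\zeta$, the function $\ell(u,\cdot)$ is continuous with compact support in $G$. Hence $A_n(u)\to A(u)$, and so
$$\gamma(t-)\leq\liminf_n\gamma_n(t)\leq\limsup_n\gamma_n(t)\leq\gamma(t),\quad t>0.$$
Since $X$ has a density and is independent of $W$, it is almost surely a continuity point of $\gamma$. Thus $\xi^n_X\to\xi_X$ almost surely, and the corresponding kernels satisfy $P_n(x_i,\cdot)\to P(x_i,\cdot)$ weakly.

The determinant $\Delta$ is the mass of $E_1\times\cdots\times E_k$ under the signed measure
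$$\sum_\pi{\rm sgn}(\pi)\,P(x_{\pi(1)},\cdot)\otimes\cdots\otimes P(x_{\pi(k)},\cdot),$$
the sum being over permutations. Parts (i) and (ii) say that this measure has a prescribed sign on one of the open sets
$$\{y_1<\cdots<y_k\},\quad\{x_k<y_1<\cdots<y_k\},\quad\{y_1<\cdots<y_k<x_1\}.$$
For $P_n$ this holds by Theorem~\ref{thm3}. It passes to weak limits, because it can be tested against nonnegative continuous functions with compact support in the open set.

In part (iii), $v$ extends continuously to the closure of the state space. For $x_1<x_2<x_3$, Theorem~\ref{thm3}(iii) gives $P_nv(x_2)\geq\min\{P_nv(x_1),P_nv(x_3)\}$, and this too passes to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
By an affine change of $Y$ we may take $\mu=0$, $\sigma=1$ and $\beta\geq0$. Then $f=\mathcal{N}g$, where
$$\mathcal{N}h(y)=\int_0^\infty\kappa(x,y)h(x)\,{\rm d}x,\qquad
\kappa(x,y)=\frac{e^{\beta y-\beta^2x/2}}{\sqrt{2\pi x}}\,e^{-y^2/(2x)}.$$
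The function $e^{-\beta y}\mathcal{N}h(y)$ is even, so $f(-y)=e^{-2\beta y}f(y)$. The density $f$ is positive, and it is smooth away from zero. Each $\partial_y^j\kappa$ is bounded on $\{x>0,\ |y|\geq1\}$, so by dominated convergence $f$ and all its derivatives vanish at $\pm\infty$.

We start with parts (iii) and (iv). For Brownian motion with drift $\beta$ we have $P(x,E)=\int_Ef(y-x)\,{\rm d}y$. Suppose $g$ is ${\rm PF}_r$. Shrinking the sets in Theorem~\ref{thm2}(i) to points gives $\det[f(y_j-x_i)]\geq0$ whenever no $y_j$ equals any $x_i$. In particular $f(\eta)f(2+\eta)\leq f(1+\eta)^2$ for $\eta>0$. Since $e^{-\beta y}f(y)$ increases to $f(0)$ as $|y|\downarrow0$, it follows that $f$ is finite and continuous at zero. Hence $f$ is ${\rm PF}_r$.

For the converse, note that $Y/\beta\to X$ as $\beta\to\infty$. By the weak limit argument in the preceding proof, the determinants $\det[\Pr(x_i+X\in E_j)]$ of order at most $r$ are nonnegative. Weak limits of log-concave laws are log-concave (Dharmadhikari and Joag-dev 1988), so $g$ has a right-continuous version. Taking $E_j=[y_j,y_j+\eta]$ and letting $\eta\to0$ shows that this version is ${\rm PF}_r$. This proves part (iii).

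For part (iv), let $0<s_1<\cdots<s_k$ and $0<t_1<\cdots<t_k$. Apply Theorem~\ref{thm2}(ii) with $x_i=-s_{k+1-i}$ and with $E_j$ shrinking to $t_j$. Reversing the rows removes the factor $\epsilon_k$, and we get $\det[f(s_i+t_j)]\geq0$. The claim for $f(-y)=e^{-2\beta y}f(y)$ follows.

For parts (i) and (ii) we write $\partial={\rm d}/{\rm d}y$ and use the heat equation
\begin{equation}
\label{heat}
-2\,\partial_x\kappa=(2\beta-\partial)\partial\kappa.
\end{equation}
As in Yu (2017), $\kappa$ is totally positive in $x>0$, $y\geq0$. By (b), $\mathcal{N}h$ has at most $S(h)$ sign changes on $[0,\infty)$, and hence at most $2S(h)$ on $\mathbf{R}$.

Suppose $g\in C^n(\mathbf{R})$ and $S(g^{(n)})<\infty$. Then $g,\ldots,g^{(n-1)}$ vanish at zero and are eventually monotone. As $g$ is integrable, they tend to zero at infinity, and $g',\ldots,g^{(n)}$ are integrable. Integrating by parts in $x$, we obtain from (\ref{heat}) that
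$$(2\beta-\partial)^n\partial^nf=2^n\mathcal{N}g^{(n)}$$
in the sense of distributions on $\mathbf{R}$. The right side is continuous, so $f\in C^{2n}(\mathbf{R})$. Put
$$u(y)=e^{-2\beta y}f^{(n)}(y)=(\partial+2\beta)^n[f(-y)].$$
Then $u$ and its derivatives vanish at $\pm\infty$, and
\begin{equation}
\label{un}
u^{(n)}=(-2)^ne^{-2\beta y}\mathcal{N}g^{(n)}.
\end{equation}
Differentiating a nonzero $C^1$ function that vanishes at $\pm\infty$ adds at least one sign change. Hence $S(f^{(n)})\geq n$, and $S(f^{(n)})+n\leq S(u^{(n)})\leq2S(g^{(n)})$.

To count modes we may assume $\nu(g)<\infty$; the normalization of $g$ plays no role. First let $g$ be $C^1$ with compact support in $(0,\infty)$, so that $S(g')=2\nu(g)-1$. Take $n=1$ in (\ref{un}). Since $u(\infty)=0$, the function $u$ has no more sign changes on $(0,\infty)$ than $u'$, hence at most $S(g')$. Also $f'>0$ on $(-\infty,0)$, since $\partial\kappa>0$ there. Therefore
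$$2\nu(f)-1\leq S(f')\leq S(g')+1=2\nu(g),$$
and so $\nu(f)\leq\nu(g)$. A general $g$ with $\nu(g)<\infty$ is piecewise monotone. Sample $\min\{g,R\}1_{[1/R,R]}$ on a fine grid, and join the sampled values by monotone $C^1$ pieces with zero slope at the grid points. These operations do not increase $\nu$. As the mesh tends to zero and then $R\to\infty$, the corresponding mixtures converge pointwise to $f$, by bounded and monotone convergence. An upper bound on $\nu$ is preserved under pointwise limits, so part (i) is proved.

Finally, let $h(x)=(t-x)^{n-1}1_{\{0<x<t\}}$ and $j\leq n$. Then $(-1)^jh^{(j)}$ is a nonnegative measure on $(0,\infty)$. For $y>0$, the function $\kappa(\cdot,y)$ vanishes to infinite order at zero, so (\ref{heat}) gives
$$(2\beta-\partial)^j(-\partial)^j\mathcal{N}h(y)\geq0,\quad y>0.$$
If $w(\infty)=0$ and $(2\beta-\partial)w\geq0$ on $(0,\infty)$, then $e^{-2\beta y}w$ decreases to zero, so $w\geq0$. Using this $j$ times yields $(-\partial)^j\mathcal{N}h\geq0$ on $(0,\infty)$. Mixing over $t$ gives the same inequality for $f$. Leibniz's rule then gives it for $f(-y)=e^{-2\beta y}f(y)$. This proves part (ii).
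\end{proof}

For Corollary~\ref{coro1} we need a Wronskian test of a known type; compare F\"orster, Kieburg and K\"osters (2017, Theorem 2.9).

\begin{lemma}
\label{lem2}
Let $u\in C^\infty(\mathbf{R})$, and suppose that $u,u',u'',\ldots$ are linearly independent and grow at most exponentially. If
\begin{equation}
\label{wr}
\epsilon_k\det\left[u^{(j-1)}(w_i)\right]_{1\leq i,j\leq k}\geq0\quad\mbox{for all } k\leq r \mbox{ and } w_1<\cdots<w_k,
\end{equation}
then $u$ is ${\rm PF}_r$.
\end{lemma}

\begin{proof}
Let $\rho$ be a centered normal density and $U=u*\rho$, so that $U^{(i+j)}(s)=\int u^{(i)}(w)\rho^{(j)}(s-w)\,{\rm d}w$. The determinant $\det[\rho^{(j-1)}(s-w_i)]$ is a positive multiple of the Vandermonde determinant of the $w_i$. The determinant in (\ref{wr}) is not identically zero, by linear independence. The integral Cauchy--Binet formula therefore gives $\epsilon_k\det[U^{(i+j)}(s)]_{0\leq i,j<k}>0$ for $k\leq r$. By (d), $U$ is ${\rm PF}_r$. Now let the variance of $\rho$ tend to zero.
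\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro1}]
We begin with sufficiency. Rescaling and exponential factors do not affect the ${\rm PF}_r$ property. By Theorem~\ref{thm1}(iii) and (\ref{gig}), it is enough to treat $u(x)=x^ae^{-1/x}1_{\{x>0\}}$ with $a=\lambda-1$. For $x>0$ write
$$u^{(j)}(x)=u(x)\sum_{m=0}^{2j}C_{jm}x^{-m},\quad0\leq j\leq r-1.$$
The minors of order $k$ of the kernel $x^{-m}$ have sign $\epsilon_k$, and the determinant in (\ref{wr}) vanishes if $w_1\leq0$. By the Cauchy--Binet formula and Lemma~\ref{lem2}, it suffices to show that all minors of the matrix $C$ are nonnegative.

Suppose $\lambda\geq2r-3$, that is, $a\geq2r-4$. We have
\begin{equation}
\label{rec}
(x^{-m}u)'=(a-m)x^{-m-1}u+x^{-m-2}u.
\end{equation}
For $j\leq r-2$, row $j$ of $C$ is supported on $m\leq2r-4\leq a$. Hence row $j+1$ is row $j$ times the matrix $\Gamma$ with $\Gamma_{m,m+1}=\max\{a-m,0\}$, $\Gamma_{m,m+2}=1$ and all other entries zero. All minors of $\Gamma$ are nonnegative, and its initial column vanishes. Rows $0,\ldots,j+1$ of $C$ are obtained by multiplying rows $0,\ldots,j$ by $\Gamma$ and placing $(1,0,\ldots)$ on top. The claim follows by induction.

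Suppose instead that $a$ is an integer with $a\geq r-2$, and let $\theta=x\,{\rm d}/{\rm d}x$. By (\ref{rec}), $x^{-m}u=N_m(\theta)u$, where $N_m(z)=\prod_{l=0}^{m-1}(z-a+l)$. Since $({\rm d}/{\rm d}x)^jx^j=(\theta+1)\cdots(\theta+j)$ as operators, we get
$$u^{(j)}=R_j(\theta)u,\qquad R_j(z)=\prod_{l=0}^{j-1}(z-a+l)(z+1+l).$$
Thus row $j$ of $C$ lists the coefficients of $R_j$ in the Newton basis $N_m$, whose nodes are $a,a-1,\ldots$. The numbers
$$a,\ -1,\ a-1,\ -2,\ \ldots,\ a-r+2,\ -r+1$$
are distinct members of $\{a,a-1,\ldots,-r+1\}$. Extend this list to an ordering of the whole set. The $R_j$ belong to the Newton basis for that ordering. Sort the nodes into decreasing order by exchanging adjacent pairs $(v',v)$ with $v'<v$. An exchange affects only one basis polynomial, and
$$z-v'=(z-v)+(v-v').$$
So each exchange expresses the old basis in terms of the new one by a nonnegative bidiagonal matrix. The matrix $C$ is a submatrix of a product of such matrices, and its minors are nonnegative.

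For necessity, let $\mu=0$ and suppose $f$ is ${\rm PF}_r$. Then $f$ is log-concave, so $\lambda\geq1$ by Yu (2017, Corollary 1), and $|\beta|<\alpha$. The function $h(y)=e^{(\alpha-\beta)y}f(y)$ is smooth and ${\rm PF}_r$. Its derivatives grow at most exponentially. They are linearly independent, since a probability density on $\mathbf{R}$ is not an exponential polynomial. We use two standard formulas for the GH law, in which $c_1,c_2>0$ and $K_\lambda$ is the modified Bessel function:
$$h(y)\sim c_1y^{\lambda-1}\quad(y\to\infty),\qquad
{\rm E}\,e^{sY}=c_2\,w^{-\lambda}K_\lambda(\delta w),\quad w^2=\alpha^2-(\beta+s)^2.$$
Since $\delta>0$, the second function has a branch point at $s=\alpha-\beta$, which is logarithmic when $\lambda$ is an integer. Consequently no $h^{(j)}$ decays exponentially at $+\infty$. Otherwise $h$ would be a polynomial plus an exponentially small term there, and ${\rm E}\,e^{sY}$ would be meromorphic near $\alpha-\beta$.

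Suppose $u=h^{(j)}$ is ${\rm PF}_m$ with $m\geq2$. Then $u$ is log-concave. It does not decay exponentially, and it cannot grow exponentially because $h$ does not. Hence $u$ is eventually positive and $(\log u)'$ decreases to zero. So $u$ is nondecreasing, and $u(y+t)/u(y)\to1$ as $y\to\infty$ for each $t$. In a determinant $\det[u(y_l-x_i)]$ of order $k+1\leq m$, divide the first row by $u(-x_1)$ and let $x_1\to-\infty$. That row becomes $(1,\ldots,1)$. Dividing by the Vandermonde determinant of the $y_l$ and letting all $y_l\to0$, we obtain
$$\det\left[u^{(l)}(-x_{i+1})\right]_{1\leq i,l\leq k}\geq0.$$
After reversing the rows, this is (\ref{wr}) for $u'$. By Lemma~\ref{lem2}, $u'$ is ${\rm PF}_{m-1}$.

By induction, $h^{(r-2)}$ is ${\rm PF}_2$, and hence nondecreasing and eventually positive. Thus $h(y)$ is bounded below by a positive multiple of $y^{r-2}$ for large $y$, which forces $\lambda\geq r-1$.
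\end{proof}

\end{document}
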